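# Output-Polynomial Multiplication for Arithmetic Circuits of Probabilistic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, Choi and Darwiche showed that two Probabilistic Sentential Decision Diagrams (PSDDs) with a common vtree can be multiplied in quadratic time. We give a multiplication algorithm that takes any number of operands and needs no common vtree. Given PSDDs with the same support, such as strictly positive ones, it returns the canonical PSDD of their product on any requested vtree, in randomized time polynomial in the sizes of the input and output. It also supports exact marginals in time polynomial in the input and in the smallest PSDD of the product on that vtree. The algorithm can be exponentially faster than every order of pairwise multiplication, and than every method that first moves the operands to a common vtree. The condition on supports cannot be dropped under standard complexity assumptions. We also obtain output-polynomial algorithms for summing out variables, and for compiling Bayesian networks and positive Markov networks.

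## 1 Introduction

Arithmetic circuits (ACs) turn probabilistic inference into circuit evaluation [Darwiche, 2003]. Many models are specified as products of simple factors, so building a tractable AC is often a problem of multiplication. Shen et al. [2016] addressed this problem for the Probabilistic Sentential Decision Diagram (PSDD) of Kisa et al. [2014]. Their main theorem multiplies two PSDDs of sizes $s_1$ and $s_2$ in time $O(s_1s_2)$, provided that both follow the same tree of variables, or *vtree*.

This guarantee has two limitations. The first is the common vtree. Vergari et al. [2021] extended the theorem to compatible circuits, which must still split their variables in the same way. Zhang et al. [2025] multiply certain circuits with different vtrees by restructuring one to match the other. The second limitation is the number of operands. For $k$ operands the bound becomes $s_1\cdots s_k$, and partial products can be exponentially large even when the final product is tiny.

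Some products have no small circuit, so we ask for an *output-polynomial* algorithm: one whose time is polynomial in the size of its input plus the size of its output. We give such an algorithm for operands with a common support. There may be any number of them, and they may be arbitrary decomposable and deterministic ACs. Operands on a common vtree may also have different supports, as long as the support of the product is available. To our knowledge, this is the first output-polynomial multiplication algorithm for these circuits.

The algorithm does not multiply the given operands with one another. It factors the product afresh, with one new factor for each member of a coprime basis of the parameters. We show that every partial product of these new factors is as simple as the final answer, and that each new factor can be computed from a *sum* of circuits.

Section 2 defines the representations that we use. Section 3 presents the multiplication algorithm, separates it from earlier approaches, and shows that a condition on supports is needed. Sections 4 and 5 treat summing out and compilation. Section 6 discusses related work and Section 7 concludes. All proofs are in the Appendix.

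## 2 Representing Distributions and Their Products

We work with $n$ binary variables $\mathbf X$. A *factor* is a non-negative function of $\mathbf X$, and its *support* is the set of instantiations where it is non-zero. Inputs contain rational numbers written in binary. The *length* of an object is its number of bits, $N$ is the length of the whole input, and time is counted in bit operations.

**Definition 1 (Arithmetic Circuit)** *An AC is a rooted DAG whose leaves are indicators $\lambda_x$. Each $*$-node has two children, which mention disjoint sets of variables. Each $+$-node computes a weighted sum of its children, with non-zero weights; an empty sum is $0$. The AC is* deterministic *if all weights are positive and no instantiation gives a $+$-node two non-zero inputs.*

Thus all our ACs are decomposable. Those that are not deterministic may have negative weights.

A *vtree* $T$ is an ordered full binary tree whose leaves are the variables. We write $T_v$ for the subtree at node $v$ and $\mathbf X_v$ for its variables. A vtree is *right-linear* if every left child is a leaf.

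**Definition 2 ($T$-Circuit)** *A $T$-circuit has a list of functions $h_{v,c}(\mathbf X_v)$ at each node $v$ of $T$. At a leaf, they have the form $\alpha\lambda_x+\beta\lambda_{\bar x}$. At a node $v$ with children $l,r$, they have the form*

$$h_{v,c}=\sum_{i,j}\gamma_{cij}\,h_{l,i}\,h_{r,j}.\tag{1}$$

*The root has a single function, which the circuit computes. The* width *is the largest number of functions in a list. The circuit is* deterministic *if all coefficients are non-negative and no instantiation makes two terms of a sum (1) non-zero.*

A $T$-circuit is an AC. It yields any marginal in one pass, whatever the signs of its coefficients.

**Definition 3 (PSDD)** *A PSDD normalized for a vtree leaf is a distribution on its variable. A PSDD normalized for a node with children $l,r$ is a set of elements $(p_i,\sigma_i,\alpha_i)$, and represents $\sum_i\alpha_ip_i\sigma_i$. The primes $p_i$ are PSDDs for $l$ whose supports partition the instantiations of $\mathbf X_l$. Each sub $\sigma_i$ is a PSDD for $r$ with $\alpha_i>0$, or the constant $\bot$ with $\alpha_i=0$. The $\alpha_i$ sum to one. Nodes may be shared, and the* size *is the number of nodes and elements.*

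A PSDD normalized for $T$ is a deterministic $T$-circuit whose width is at most its size. A distribution can have many PSDDs on one vtree. We single out the compressed one; compare Darwiche [2011] and Kisa et al. [2014].

**Definition 4 (Canonical PSDD)** *Let $P$ be a distribution on $\mathbf X_v$. If $v$ is a leaf, its canonical PSDD is $P$. Otherwise, let $\mathbf a,\mathbf b$ range over instantiations of $\mathbf X_l,\mathbf X_r$, and put $u(\mathbf a)=\sum_{\mathbf b}P(\mathbf a,\mathbf b)$. Let $\sigma_1,\dots,\sigma_m$ be the distinct conditionals $P(\cdot\mid\mathbf a)$ with $u(\mathbf a)>0$, and let $K_i$ be the set of $\mathbf a$ that give $\sigma_i$. The elements are $(p_i,\sigma_i,\alpha_i)$, where*

$$\alpha_i=\sum_{\mathbf a\in K_i}u(\mathbf a),\qquad p_i=u\,\mathbf 1_{K_i}/\alpha_i .$$

*If $K_0=\{\mathbf a:u(\mathbf a)=0\}$ is non-empty, there is one more element $(p_0,\bot,0)$, with $p_0$ uniform on $K_0$. Primes and subs are represented recursively, and equal distributions share a node.*

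A non-zero factor $f$ is represented by the constant $\kappa=\sum_{\mathbf x}f(\mathbf x)$ and a PSDD for $f/\kappa$. We use three measures of its complexity on $T$.

- $s_T(f)$ is the size of the canonical PSDD.
- $w_T(f)$ is the least width of a deterministic $T$-circuit for $f$. It is at most the size of *every* PSDD for $f$ on $T$.
- $\mathrm{rk}_T(f)$ is the largest rank, over nodes $v$, of the matrix of values of $f$ whose rows are instantiations of $\mathbf X_v$ and whose columns are instantiations of $\mathbf X\setminus\mathbf X_v$. This measure applies to signed functions too.

They satisfy $\mathrm{rk}_T(f)\le w_T(f)\le s_T(f)$; see Lemma 1.

## 3 Multiplying Many PSDDs

Our main result is the following.

**Theorem 1** *Let $f_1,\dots,f_k$ be given by deterministic ACs with the same non-empty support, for example by strictly positive PSDDs on unrelated vtrees. Let $f=f_1\cdots f_k$, and let $T$ be any vtree over $\mathbf X$. With probability at least $1-\delta$, Algorithm 1 computes*

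*(a) a $T$-circuit for $f$ of the least possible width, $\mathrm{rk}_T(f)$, in time $\mathrm{poly}(N,w_T(f),\log\frac1\delta)$;*

*(b) the canonical PSDD of $f$ on $T$ and the constant $\kappa$, in time $\mathrm{poly}(N,s_T(f),\log\frac1\delta)$.*

*The polynomials do not depend on $k$. If the operands are deterministic $T$-circuits, the algorithm uses no randomness.*

The algorithm has two subroutines, described in the Appendix. $\mathsf{Reduce}$ converts any AC into a $T$-circuit of least width, in time polynomial in the AC and in that width. $\mathsf{Canonical}$ converts a $T$-circuit for a factor into the canonical PSDD, in output-polynomial time. The main difficulty is to reach $f$ without passing through a function of large rank.

For this we use a *coprime basis*: pairwise coprime integers $q_1,\dots,q_d>1$ such that every weight in the input is a product of integer powers of them. Such a basis can be found in polynomial time, without factoring [Bach et al., 1993]. Let $G$ be the multiplicative group generated by the basis. Each $y\in G$ has a unique expression $y=\prod_jq_j^{\nu_j(y)}$.

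For a factor $g$ with values in $G\cup\{0\}$, let $\chi[g]$ be the indicator of its support. Let $\nu_j[g]$ be the function equal to $\nu_j(g(\mathbf x))$ on the support and to $0$ elsewhere. Put $\chi=\chi[f]$ and $e_j=\nu_j[f]$. Since the operands have the same support,

$$e_j=\nu_j[f_1]+\dots+\nu_j[f_k],\qquad f=\chi\cdot\prod_{j=1}^d q_j^{e_j}.\tag{2}$$

Each $\nu_j[f_i]$ has a small AC, and ACs can be added regardless of their structure. This gives a small AC for $e_j$. Moreover, $e_j$ takes integer values in $[-N,N]$, so $q_j^{e_j}$ is a polynomial in $e_j$ of degree at most $2N$.

---

**Algorithm 1** $\mathsf{MultiplyAll}(f_1,\dots,f_k,T)$

**input:** deterministic ACs $f_1,\dots,f_k$ with a common support, and a vtree $T$

**output:** a $T$-circuit and the canonical PSDD for $f_1\cdots f_k$

1. $q_1,\dots,q_d\leftarrow$ a coprime basis of the input weights
2. $E_0\leftarrow\mathsf{Reduce}(\chi[f_1])$; $\;F\leftarrow E_0$
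3. **for** $j=1,\dots,d$ **do**
4. &emsp; $e\leftarrow\mathsf{Reduce}(\nu_j[f_1]+\dots+\nu_j[f_k])$ &emsp; ▷ computes $e_j$
5. &emsp; **for** $t=1,\dots,2N$ **do** $E_t\leftarrow\mathsf{Reduce}(E_{t-1}\cdot e)$ &emsp; ▷ computes $\chi e_j^t$
6. &emsp; find $c_0,\dots,c_{2N}$ with $\sum_tc_ty^t=q_j^y$ for $y=-N,\dots,N$
7. &emsp; $g\leftarrow\mathsf{Reduce}(\sum_tc_tE_t)$ &emsp; ▷ computes $\chi q_j^{e_j}$
8. &emsp; $F\leftarrow\mathsf{Reduce}(F\cdot g)$
9. **output** $F$ &emsp; ▷ part (a)
10. **return** $\mathsf{Canonical}(F)$ &emsp; ▷ part (b)

---

The key fact is that every function computed on these lines has rank at most $(2N+1)\,w_T(f)$. A deterministic circuit for $f$ partitions each matrix of $f$ into few blocks of rank one, and on each block, $e_j$ is a function of the row plus a function of the column. The algorithm never needs to find this partition. The operands themselves may have exponential rank on $T$.

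Part (a) already gives exact marginals and the partition function. It also approximates MAP. Raising the coefficients of a deterministic circuit to the power $t$ shows that $w_T(f^t)\le w_T(f)$, so we can compute $f^t$ from $t$ copies of each operand. Fixing the variables one at a time, always keeping the larger half of the sum, gives an $\mathbf x$ with $f(\mathbf x)^t\ge2^{-n}\max f^t$. For $t=\lceil n/\varepsilon\rceil$, this means $f(\mathbf x)\ge 2^{-\varepsilon}\max f$.

When the operands share a vtree, their supports may differ.

**Theorem 2** *Let $f_1,\dots,f_k$ be deterministic $T'$-circuits, such as PSDDs normalized for $T'$, with a non-zero product $f$. Suppose that they have a bounded number of distinct supports, or that the input includes a deterministic $T'$-circuit with the same support as $f$. Then (a) and (b) of Theorem 1 can be achieved for every vtree $T$, without randomness if $T=T'$.*

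The extra circuit can be an SDD [Darwiche, 2011] for the conjunction of the supports. On a common vtree, output-polynomial multiplication therefore needs only the result of a Boolean conjunction.

Theorem 2 includes the setting of Shen et al. [2016], where $k=2$ and $T=T'$. There $w_T(f)\le s_1s_2$, so (a) runs in polynomial time. A compressed diagram can be exponentially larger than an uncompressed one [Van den Broeck and Darwiche, 2015]. If any PSDD is acceptable, one can run their algorithm alongside (b) and take the first answer.

We next show that restructuring and pairwise multiplication cannot match Theorem 1, however the vtrees and the order of multiplication are chosen.

**Theorem 3** *Each of the following holds for infinitely many $n$, with inputs of length $\mathrm{poly}(n)$.*

*(a) There are two strictly positive PSDDs $f_1,f_2$ of size $O(n)$ and a vtree $T$ with $s_T(f_1f_2)=O(n)$, such that for every vtree $U$, one of $f_1,f_2$ needs $U$-circuits of width $2^{\Omega(n)}$.*

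*(b) There are $O(n^2)$ strictly positive tables, each over at most six variables, whose product is constant. Every way of multiplying them two at a time forms a partial product that needs $U$-circuits of width $2^{\Omega(n)}$ for every vtree $U$.*

Algorithm 1 takes polynomial time on both families. Finally, some condition on supports is necessary.

**Theorem 4** *The canonical PSDD of a non-zero product $f$ of arbitrary PSDDs can be computed in deterministic time $\mathrm{poly}(N,s_T(f))$ if and only if $\mathrm P=\mathrm{NP}$. Such an algorithm implies $\mathrm P=\mathrm{NP}$ even if it only computes $\kappa$, and only in one of these cases:*

*(i) there are two operands, one normalized for $T$ and the other strictly positive;*

*(ii) there are many operands, all normalized for $T$.*

*A bounded-error randomized algorithm for either case implies $\mathrm{NP}\subseteq\mathrm{BPP}$.*

## 4 Summing Out Variables in a PSDD

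Shen et al. [2016] proved that summing out one variable can enlarge a PSDD exponentially. Our subroutines show that, for canonical outputs, size is the only obstacle. The *projection* of a vtree on a set of variables is obtained by deleting the other variables and suppressing nodes that are left with fewer than two children.

**Theorem 5** *Let $f$ be a PSDD normalized for $T$, let $\mathbf Y\subsetneq\mathbf X$, and let $U$ be a vtree over $\mathbf X\setminus\mathbf Y$. With probability at least $1-\delta$, the canonical PSDD of $g=\sum_{\mathbf Y}f$ on $U$ can be computed in time $\mathrm{poly}(N,s_U(g),\log\frac1\delta)$. No randomness is needed when $U$ is the projection of $T$.*

The bound does not involve the PSDDs that would arise from eliminating the variables of $\mathbf Y$ one at a time.

## 5 Compiling Graphical Models into PSDDs

The compiler of Shen et al. [2016] multiplies the tables of a model in a heuristic order, and their size guarantee is exponential in treewidth. By Theorem 3(b), no order makes such a compiler output-polynomial. The next theorem provides a compiler that is.

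**Theorem 6** *Let $T$ be a vtree, and let $f\neq0$ be the product of the tables of*

*(i) a strictly positive Markov network;*

*(ii) any Markov network, given with an SDD for its support normalized for $T$; or*

*(iii) any Bayesian network, with or without zero parameters.*

*Then a $T$-circuit for $f$ can be computed in deterministic time $\mathrm{poly}(N,w_T(f))$, and the canonical PSDD in deterministic time $\mathrm{poly}(N,s_T(f))$.*

Exact marginals in these models thus take polynomial time whenever *some* PSDD of polynomial size exists on the given vtree, regardless of treewidth.

## 6 Related Work

The closest results on multiplication are those of Shen et al. [2016], Vergari et al. [2021] and Zhang et al. [2025]. The last of these treats circuits whose scopes are intervals of a common variable order. It gives polynomial time when one vtree is linear, and quasi-polynomial time when one has logarithmic depth. All three bound the cost through the structure of two operands. On the negative side, Vergari et al. [2021] prove #P-hardness across vtrees, and Kahdian et al. [2027] give two OBDDs whose conjunction needs exponentially large decomposable circuits. For Boolean bottom-up compilation, de Colnet and Mengel [2022] prove that large intermediate results can be unavoidable. Theorem 3(b) is an analogue for positive factors. The reduction for Theorem 4(i) adapts the classical one for decision diagrams with different orders [Fortune et al., 1978].

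Output-polynomial algorithms are known for changing the representation of a *single* Boolean function. See Savický and Wegener [1997] for OBDDs and Berkholz et al. [2026] for tree decision diagrams. These algorithms test equivalence on a tractable circuit for the function. Our input contains no such circuit for the product.

Several of our tools are borrowed. $T$-circuits are tree tensor networks [Hackbusch and Kühn, 2009], which de Colnet and Szeider [2026] study in knowledge compilation. $\mathsf{Reduce}$ combines the exact learning of multiplicity automata [Beimel et al., 2000, Habrard and Oncina, 2006, Marušić and Worrell, 2015] with the equivalence test of Blum et al. [1980]. We claim no novelty for Lemmas 1–3, and prove them to control bit lengths. Lemma 5 is the logarithm circuit of Vergari et al. [2021], with $\nu_j$ in place of the logarithm. Novikov et al. [2014] observed that the energy of a Markov network has low tensor-train rank, and used rounding to approximate the partition function. Our contributions are the refactoring (2) with its rank bounds, the extraction of a canonical PSDD from a signed circuit, and the resulting theorems.

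## 7 Conclusion

Any number of PSDDs with a common support can be multiplied in output-polynomial time, whatever their vtrees. Similar guarantees hold for summing out and for compiling graphical models. The results are theoretical: we have not optimized the polynomials, and the target vtree must be supplied. The circuit of Theorem 1(a) may have negative weights. We leave open whether one can output a PSDD in time polynomial in the smallest PSDD of the product, rather than the canonical one.

## A Proofs

### A.1 Basic operations

A *rectangle* at $v$ is a set $A\times B$, where $A$ is a set of instantiations of $\mathbf X_v$ and $B$ is a set of instantiations of the other variables.

**Lemma 1**

*(i) If $g$ has a $T$-circuit of width $w$, then $\mathrm{rk}_T(g)\le w$. If the circuit is deterministic, then at every $v$ the support of $g$ is a disjoint union of at most $w$ rectangles, on each of which $g$ has rank one.*

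*(ii) The values of an AC of length $M$ have $O(M)$ bits over a common denominator. If the AC is deterministic, each non-zero value is a product of weights of distinct edges.*

*(iii) The following operations on $T$-circuits take polynomial time: forming a linear combination of any number of circuits; multiplying two circuits, preserving determinism; fixing or summing out variables, without increasing width; and finding an instantiation with non-zero value, or reporting that there is none.*

In (iii), the result of fixing or summing out a variable is viewed as a function of $\mathbf X$ that is constant in that variable.

**Proof** (i) We show, from the root down, that $g=\sum_ch_{v,c}\,g_{v,c}$ for some functions $g_{v,c}$ of $\mathbf X\setminus\mathbf X_v$. In the deterministic case, the $g_{v,c}$ will be non-negative and the terms will have disjoint supports. This is trivial at the root. Substituting (1) gives

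$$g=\sum_{c,i,j}\gamma_{cij}\,h_{l,i}\,h_{r,j}\,g_{v,c}.$$

In the deterministic case, an instantiation makes terms non-zero for at most one $c$, and then for at most one pair $(i,j)$. Grouping by $i$ gives the claim at $l$, and grouping by $j$ gives it at $r$. The rectangles are the non-empty supports of the terms $h_{v,c}\,g_{v,c}$.

(ii) Expand the AC into terms by choosing one input at each $+$-node reached and both inputs at each $*$-node reached. In a term, every branch ends at an indicator. Decomposability therefore prevents a node from being reached twice. So there are at most $2^M$ terms, each a product of indicators and of weights of distinct edges. The product of all denominators of weights is a common denominator. In a deterministic AC, at most one term is non-zero at any instantiation.

(iii) For a linear combination, concatenate the lists at non-root nodes and combine the root functions. For a product, list all pairwise products at each node and multiply out (1), as in Shen et al. [2016]. A term of the new sum is non-zero only if both original terms are, so determinism is preserved. To fix or sum out a variable, apply that operation to the functions at its leaf. Finally, $g\ne0$ if and only if $\sum_{\mathbf x}g(\mathbf x)^2>0$. Fixing variables one at a time while keeping this sum positive finds a non-zero value. By (ii), all numbers have polynomial length. $\square$

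### A.2 The subroutine Reduce

**Lemma 2** *Let $z$ be a function with $\mathrm{rk}_T(z)\le\rho$ whose values are rationals of at most $L$ bits. There is a deterministic learner that evaluates $z$ at points of its choice and maintains a $T$-circuit $H$. It updates $H$ whenever it is handed an $\mathbf x$ with $H(\mathbf x)\ne z(\mathbf x)$. At most $2n\rho$ updates occur, and $H$ always has width at most $\max(1,\rho)$. The length of $H$ and the cost of an update are $\mathrm{poly}(n,\rho,L)$. The learner need not know $\rho$ or $L$.*

**Proof** At each non-root node $v$, keep a list $R_v$ of instantiations of $\mathbf X_v$ and an equally long list $C_v$ of instantiations of the other variables. The invariant is that the matrix $M_v=z[R_v,C_v]$ is non-singular. These lists start empty. At the root, $C_v$ holds just the empty instantiation.

The circuit has a function $H_{v,\mathbf c}$ for each $\mathbf c\in C_v$. We write $H_v$ for the row vector of these functions. At a leaf, put $H_{v,\mathbf c}=z(\cdot,\mathbf c)$. At a node with children $l,r$, where $R_l=(\mathbf a_i)$ and $R_r=(\mathbf b_j)$, put

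$$H_{v,\mathbf c}(\mathbf a,\mathbf b)=\sum_{i,j}\mu_i(\mathbf a)\,\mu'_j(\mathbf b)\,z(\mathbf a_i,\mathbf b_j,\mathbf c),\qquad \mu=H_lM_l^{-1},\quad\mu'=H_rM_r^{-1}.$$

This has the form (1). The invariant gives $|R_v|\le\rho$. By Cramer's rule, the coefficients have $\mathrm{poly}(\rho,L)$ bits.

Suppose $H(\mathbf x)\neq z(\mathbf x)$. Call $v$ *correct* if $H_v(\mathbf x_v)=z[\mathbf x_v,C_v]$, where $\mathbf x_v$ is the restriction of $\mathbf x$ to $\mathbf X_v$. Leaves are correct and the root is not. Hence some incorrect $v$ has two correct children. Write $\mathbf x_v=(\mathbf a,\mathbf b)$ and choose $\mathbf c\in C_v$ with $H_{v,\mathbf c}(\mathbf a,\mathbf b)\ne z(\mathbf a,\mathbf b,\mathbf c)$. Then one of the following equations must fail:

$$z(\mathbf a,\mathbf b,\mathbf c)=\sum_i\mu_i(\mathbf a)\,z(\mathbf a_i,\mathbf b,\mathbf c),$$

$$z(\mathbf a_i,\mathbf b,\mathbf c)=\sum_j\mu'_j(\mathbf b)\,z(\mathbf a_i,\mathbf b_j,\mathbf c)\quad\text{for each } i.$$

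If the first fails, add $\mathbf a$ to $R_l$ and $(\mathbf b,\mathbf c)$ to $C_l$. Since $l$ is correct, $\mu(\mathbf a)=z[\mathbf a,C_l]M_l^{-1}$. The difference between the two sides is then the Schur complement of $M_l$ in the enlarged matrix, so that matrix is non-singular. If instead the second fails for some $i$, add $\mathbf b$ to $R_r$ and $(\mathbf a_i,\mathbf c)$ to $C_r$; the same argument applies.

Each update increases $\sum_v|R_v|$ by one, and this sum is at most $(2n-2)\rho$. $\square$

**Lemma 3 (Reduce)** *Let an AC of length $M$ compute a function $z$ with values of at most $L$ bits, and let $\rho=\max(1,\mathrm{rk}_T(z))$. With probability at least $1-\delta$, one can compute a $T$-circuit for $z$ of width $\rho$ in time $\mathrm{poly}(M,n,\rho,\log\frac1\delta)$. Its length is $\mathrm{poly}(n,\rho,L)$, independently of $M$. If the input is a $T$-circuit, no randomness is used.*

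**Proof** Run the learner until no counterexample is found. If the input is a $T$-circuit, Lemma 1(iii) finds counterexamples.

Otherwise, form an AC for $z-H$ and substitute $y_i$ and $1-y_i$ for the two indicators of $X_i$. By decomposability, the result is a multilinear polynomial. It is zero exactly when $z=H$ on all instantiations. Evaluate it at a random point of $\{1,\dots,D\}^n$; the expansion in Lemma 1(ii) bounds the lengths of the numbers involved. By the Schwartz–Zippel lemma, a non-zero polynomial vanishes there with probability at most $n/D$.

If the value is non-zero, replace the coordinates one at a time by $0$ or $1$, keeping it non-zero. This is possible because the polynomial is affine in each coordinate, and it yields a counterexample. There are at most $2n2^n+1$ tests, so $\log D=O(n+\log\frac1\delta)$ suffices. The final width is at most $\rho$ by Lemma 2, and at least $\rho$ by Lemma 1(i). $\square$

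### A.3 The subroutine Canonical

**Lemma 4 (Canonical)** *Given a $T$-circuit of length $M$ for a non-zero factor $g$, one can compute $\sum_{\mathbf x}g(\mathbf x)$ and the canonical PSDD of $g$ in deterministic time $\mathrm{poly}(M,s_T(g))$.*

**Proof** The sum is given by Lemma 1(iii). Let $s=s_T(g)$.

*Every node has a short circuit.* By Lemma 1(ii), $g$ is proportional to a function with integer values in $[0,2^L)$, where $L=O(M)$. The same holds for every distribution $P$ in the canonical PSDD, by induction from the root. Indeed, in the notation of Definition 4:

- $\sigma_i$ is proportional to $P(\mathbf a,\cdot)$ for any $\mathbf a\in K_i$;
- $p_i$ is proportional to $\mathbf 1_{K_i}\,P(\cdot,\mathbf b)$ for any $\mathbf b$ with $\sigma_i(\mathbf b)>0$;
- $p_0$ is proportional to $\mathbf 1_{K_0}$.

So all these distributions and their marginals have values of $O(L+n)$ bits. A distribution $P$ at node $v$ also has $\mathrm{rk}_{T_v}(P)\le s$, since its PSDD has width at most $s$. Thus $\mathsf{Reduce}$ turns any $T_v$-circuit for $P$ into one whose length is bounded by a fixed polynomial in $M$ and $s$.

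*Splitting one node.* Suppose we have such a circuit for $P$ at a node $v$ with children $l,r$. For any $\mathbf a$, evaluating the left functions in the top sum (1) gives a $T_r$-circuit for $P(\mathbf a,\cdot)$, and hence the number $u(\mathbf a)$.

Maintain a list of the distinct subs found so far, initially empty. For each listed $\sigma_i$, run a copy of the learner on the vtree $T_l$, with target

$$z_i=u\,\mathbf 1_{K_i}=\alpha_ip_i$$

and current circuit $H_i$. The target has rank at most $s$ and values of $O(L+n)$ bits. We evaluate it at $\mathbf a$ by computing $u(\mathbf a)$ and testing whether $P(\mathbf a,\cdot)=u(\mathbf a)\sigma_i$.

In each round, use Lemma 1(iii) to test the identities

$$P(\mathbf a,\mathbf b)=\sum_iH_i(\mathbf a)\,\sigma_i(\mathbf b),\qquad H_i(\mathbf a)H_{i'}(\mathbf a)=0\quad(i\ne i').\tag{3}$$

If one fails, we obtain an $\mathbf a$ at which it fails. If $u(\mathbf a)>0$ and $P(\cdot\mid\mathbf a)$ is not listed, add it to the list. Otherwise, the true values $z_i(\mathbf a)$ satisfy (3) at $\mathbf a$ for every $\mathbf b$. Hence $H_i(\mathbf a)\ne z_i(\mathbf a)$ for some $i$, and we hand $\mathbf a$ to that learner. There are at most $s$ subs, each with at most $2ns$ updates. So (3) holds after $O(ns^2)$ rounds.

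At that point, each $\mathbf a$ has at most one non-zero $H_i(\mathbf a)$. If it has none, then $u(\mathbf a)=0$. If $H_i(\mathbf a)\ne0$, then $P(\mathbf a,\cdot)=H_i(\mathbf a)\sigma_i$. Summing over $\mathbf b$ gives $H_i(\mathbf a)=u(\mathbf a)$, and so $\mathbf a\in K_i$. The list is therefore complete, and $H_i=z_i$ for every $i$. We obtain $\alpha_i$ as the sum of $H_i$, and $p_i$ as $H_i/\alpha_i$.

*The recursion.* A call receives a $T_v$-circuit for a distribution and first reduces it. It compares the result with the distributions already processed at $v$, and returns the stored node if there is a match. At a leaf, it reads off the distribution. Otherwise, it splits the node as above and recurses on each $p_i$ and $\sigma_i$ with $i\ge1$.

Setting the positive parameters of the returned PSDD for $p_i$ to $1$ gives a $T_l$-circuit for $\mathbf 1_{K_i}$. This yields a $T_l$-circuit for $\mathbf 1_{K_0}=1-\sum_{i\ge1}\mathbf 1_{K_i}$. If it is non-zero, the call normalizes it and recurses to obtain $p_0$.

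Each node of the canonical PSDD is built once, so there are at most $2s+1$ calls. Every call starts by reducing its circuit, so lengths do not accumulate with the depth of the recursion. Each call thus takes time $\mathrm{poly}(M,s)$, apart from its recursive calls. $\square$

### A.4 Multiplication

**Lemma 5** *Let $g$ be given by a deterministic AC of length $M$ with weights in $G$. Then $g$ has values in $G\cup\{0\}$, and $|\nu_j[g]|\le M$. ACs for $\chi[g]$ and $\nu_j[g]$ can be built in polynomial time. They are $T$-circuits if the given AC is, and the one for $\chi[g]$ is deterministic.*

**Proof** The first two claims follow from Lemma 1(ii), since $|\nu_j(\theta)|$ is at most the length of $\theta$. We build the circuits bottom-up. For an indicator, $\chi[\lambda_x]=\lambda_x$ and $\nu_j[\lambda_x]=0$. For a product,

$$\chi[hh']=\chi[h]\,\chi[h'],\qquad\nu_j[hh']=\nu_j[h]\,\chi[h']+\chi[h]\,\nu_j[h'].$$

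For a sum $h=\sum_i\theta_ih_i$, the children have disjoint supports, so

$$\chi[h]=\sum_i\chi[h_i],\qquad\nu_j[h]=\sum_i\big(\nu_j[h_i]+\nu_j(\theta_i)\,\chi[h_i]\big).$$

The two nodes made for $h$ mention only variables that $h$ mentions, so decomposability is preserved. Applied to (1), these rules give sums of the form (1), with lists twice as long. $\square$

**Lemma 6** *Let $f$ be a non-zero factor with values in $G\cup\{0\}$, and put $\chi=\chi[f]$ and $e_j=\nu_j[f]$. For every integer $t\ge0$ and every $J\subseteq\{1,\dots,d\}$,*

$$\mathrm{rk}_T(\chi\,e_j^t)\le(t+1)\,w_T(f),\qquad\mathrm{rk}_T\Big(\chi\prod_{j\in J}q_j^{e_j}\Big)\le w_T(f).$$

**Proof** Fix a node $v$. By Lemma 1(i), the support of $f$ is a disjoint union of at most $w_T(f)$ rectangles on which $f$ has rank one. Take one of them, and a point $(\mathbf a_0,\mathbf b_0)$ in it. On this rectangle,

$$f(\mathbf a,\mathbf b)=f(\mathbf a,\mathbf b_0)\cdot\frac{f(\mathbf a_0,\mathbf b)}{f(\mathbf a_0,\mathbf b_0)}.$$

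All values in this equation lie in $G$, and $\nu_j:G\to\mathbb Z$ is a homomorphism. Hence $e_j(\mathbf a,\mathbf b)=\phi_j(\mathbf a)+\psi_j(\mathbf b)$ on the rectangle, for some functions $\phi_j,\psi_j$. By the binomial theorem, $e_j^t$ has rank at most $t+1$ there. The function $\prod_{j\in J}q_j^{e_j}$ has rank one there. Both functions in the statement vanish outside the rectangles, and rank is subadditive. $\square$

**Proof of Theorem 1** Line 1 applies factor refinement [Bach et al., 1993] to the numerators and denominators of the weights. We may assume that each $q_j$ divides one of these integers. Since the $q_j$ are pairwise coprime, $\prod_jq_j\le2^N$, and so $d\le N$.

By Lemma 5 and (2), Lines 2 and 4 apply $\mathsf{Reduce}$ to ACs of length $\mathrm{poly}(N)$ for $\chi$ and $e_j$. Lemma 5 also gives $|e_j|\le N$. Line 5 therefore computes $\chi e_j^t$, and Line 7 computes $\chi q_j^{e_j}$. After iteration $j$,

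$$F=\chi\prod_{i\le j}q_i^{e_i}.$$

At Line 9, $F=f$ by (2).

We now bound the time. By Lemma 6, every function passed to $\mathsf{Reduce}$ has rank at most $(2N+1)w_T(f)$. Its values are also short:

- The values of $\chi e_j^t$ are integers of $O(N\log N)$ bits.
- In lowest terms, the numerator and denominator of a non-zero value of $\chi\prod_{j\in J}q_j^{e_j}$ divide those of $f(\mathbf x)$. The latter have $O(N)$ bits by Lemma 1(ii).

By Lemma 3, one fixed polynomial in $N$ and $w_T(f)$ bounds the length of every circuit that $\mathsf{Reduce}$ returns. Line 6 is an interpolation at $2N+1$ integer points, with values of $O(N^2)$ bits, so it takes time $\mathrm{poly}(N)$. Each input to $\mathsf{Reduce}$ on Lines 5, 7 and 8 is a product of two returned circuits or a linear combination of $2N+1$ of them. It is thus a $T$-circuit of polynomial length. There are $O(N^2)$ calls in all.

Only the $d+1$ calls on Lines 2 and 4 use randomness, and we give each the failure probability $\delta/(N+1)$. If the operands are $T$-circuits, these calls are deterministic too, by Lemmas 3 and 5. The final $F$ is an output of $\mathsf{Reduce}$, so it has width $\mathrm{rk}_T(f)$. This proves (a). Part (b) follows from Lemma 4 and $w_T(f)\le s_T(f)$. $\square$

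**Proof of Theorem 2** We first obtain a deterministic $T'$-circuit for $\chi=\chi[f]$. If a circuit with the support of $f$ is given, apply Lemma 5 to it. Otherwise, compare the circuits $\chi[f_i]$ using Lemma 1(iii), and multiply one representative for each distinct support. This takes polynomial time, as their number is bounded.

The factors $\chi f_1,\dots,\chi f_k$ now have deterministic $T'$-circuits of polynomial length. They have a common support, and their product is $f$. Apply Theorem 1. $\square$

### A.5 Lower bounds

We use three facts.

First, let $T$ be right-linear, and suppose that fixing any given prefix of its variables leaves $O(1)$ different functions up to scaling. Then $s_T=O(n)$, because Definition 4 creates $O(1)$ nodes at each internal vtree node, each with at most two elements.

Second, a full binary tree with $m\ge2$ leaves has a node with between $m/3$ and $2m/3$ leaves below it. To find it, descend into the larger child until at most $2m/3$ leaves remain.

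Third, there are infinitely many simple 3-regular bipartite graphs with second eigenvalue at most $2\sqrt2$ [Marcus et al., 2015]. In such a graph on $m$ vertices, the spectral bound on cuts shows that at least $(3-2\sqrt2)|W|(m-|W|)/m$ edges leave a vertex set $W$. So at least $\eta m$ edges leave $W$ when $m/3\le|W|\le2m/3$, where $\eta=2(3-2\sqrt2)/9$. We call these graphs *expanders*.

**Proof of Theorem 3** (a) Take an expander whose vertices are the $n$ variables. By König's theorem, its edges split into perfect matchings $M_1,M_2,M_3$. Put $g_t=\prod_{\{i,j\}\in M_t}2^{x_ix_j}$, and define distributions

$$f_1\propto g_1g_3,\qquad f_2\propto g_2/g_3,\qquad\text{so that}\quad f_1f_2\propto g_1g_2 .$$

The interaction graph of each of these three functions is a disjoint union of cycles. For each function, order the variables cycle by cycle, following each cycle around. The conditional distribution after a prefix then depends on at most two variables of the prefix. So each function has a canonical PSDD of size $O(n)$ on its own right-linear vtree, with parameters of $O(n)$ bits.

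Now let $U$ be any vtree, and choose $v$ with $n/3\le|\mathbf X_v|\le2n/3$. At least $\eta n$ edges leave $\mathbf X_v$, and at least half of them lie in the interaction graph of one operand. That graph has degree two. We can therefore greedily choose $m\ge\eta n/10$ of these edges that form an induced matching in it, since each choice rules out at most four other edges.

Set all unmatched variables to $0$. The resulting submatrix of the operand is a positive multiple of a Kronecker product of $m$ matrices

$$\begin{pmatrix}1&1\\1&2^{\pm1}\end{pmatrix}.$$

It has rank $2^m$, and Lemma 1(i) gives the bound on width.

(b) Take an expander on $k$ vertices, and let $n$ be least with $\binom n2\ge3k/2$. Thus $k=\Theta(n^2)$. Give each edge $\epsilon$ its own pair $\{i,j\}$ of variables and a positive weight $\theta_\epsilon$, to be chosen below. Put $t_\epsilon=\theta_\epsilon^{x_ix_j}$.

Each vertex of the expander gets one table. On one side of the bipartition, it is the product of $t_\epsilon$ over the three incident edges. On the other side, it is the product of $1/t_\epsilon$ over the three incident edges. The product of all tables is $1$.

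Every binary multiplication tree forms the product $g_W$ of some set $W$ of tables with $k/3\le|W|\le2k/3$. We have $g_W=\prod_\epsilon t_\epsilon^{\pm1}$, over the at least $\eta k$ edges that leave $W$. The interaction graph of $g_W$ thus has $n$ vertices and at least $\eta k$ edges. Repeatedly deleting vertices of degree below $\eta k/n$ leaves a non-empty subgraph, on a vertex set $V$, with minimum degree $\Delta=\Omega(n)$.

Let $U$ be any vtree, and take $n$ large enough that $\Delta\ge2$. Descending into the child with more members of $V$ reaches a node $v$ with

$$\Delta/4<m:=|\mathbf X_v\cap V|\le\Delta/2 .$$

Each of these $m$ vertices has at least $\Delta/2$ neighbors outside $\mathbf X_v$. They can therefore be matched greedily to distinct such neighbors. Setting all unmatched variables to $0$ gives a $2^m\times2^m$ submatrix of $g_W$ at $v$.

Multiply each entry of this submatrix by $\prod_\epsilon\theta_\epsilon$. Its determinant becomes a polynomial in the weights, of degree at most $3k2^n$. This polynomial is non-zero: giving weight $2$ to the matching and weight $1$ to all other edges produces the Kronecker product of part (a).

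Up to sign, the polynomial is determined by $W$ and by the matching with its two sides. So only $2^{O(n^2)}$ such polynomials arise. Their product is non-zero and has degree $D=2^{O(n^2)}$, so it is non-zero at some point with coordinates in $\{1,\dots,D+1\}$. These weights have $O(n^2)$ bits, and they give $\mathrm{rk}_U(g_W)\ge2^{\Omega(n)}$ for all such $W$ and all $U$. $\square$

**Proof of Theorem 4** If $\mathrm P=\mathrm{NP}$, then given a $T$-circuit $H$ we can find in polynomial time an $\mathbf x$ with $H(\mathbf x)\ne\prod_if_i(\mathbf x)$, whenever one exists. Lemmas 2 and 4 then give the required algorithm.

For the converse, let $\varphi$ be a 3-CNF.

For case (i), introduce a separate copy of a variable for each of its occurrences in $\varphi$. Let $B_1$ indicate that every clause is satisfied by its own copies. Let $B_2$ indicate that all copies of each variable agree. Take $f_1\propto B_1$, on the right-linear vtree $T$ that lists the copies clause by clause. Take $f_2\propto1+B_2$, on a right-linear vtree that lists them variable by variable. The function $B_1(1+B_2)$ equals $B_1$ if $\varphi$ is unsatisfiable, and has a strictly larger sum otherwise.

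For case (ii), add a new variable $Z$ and let $T$ be any right-linear vtree. For each clause $C$, take an operand proportional to the indicator of $Z\vee C$. The product of these indicators is the indicator of $Z$ if $\varphi$ is unsatisfiable, and has a strictly larger sum otherwise.

In both cases, the operands have ordered decision diagrams of constant width in the stated orders. These are circuits on the corresponding right-linear vtrees, so Lemma 4 produces their PSDDs and normalizing constants in polynomial time. If $\varphi$ is unsatisfiable, then $s_T(f)=O(n)$ and $\kappa$ has a value that we can compute beforehand.

Run the assumed algorithm for the polynomial time allowed by this bound on $s_T(f)$. Declare $\varphi$ unsatisfiable exactly when the algorithm halts with that value of $\kappa$. This decides 3-SAT in polynomial time, with bounded error if the algorithm is randomized. $\square$

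### A.6 Summing out and compilation

**Proof of Theorem 5** View the PSDD as a $T$-circuit, and replace each function at a leaf in $\mathbf Y$ by its sum. In a maximal subtree whose variables all lie in $\mathbf Y$, every function becomes a number. The functions at its parent become linear combinations of those at its sibling, so the parent and sibling can be merged. Repeating this gives, in polynomial time, a circuit for $g$ on the projection of $T$. If $U$ is another vtree, apply Lemma 3 with target $U$, using $\mathrm{rk}_U(g)\le s_U(g)$. Then apply Lemma 4. $\square$

**Proof of Theorem 6** A table over variables $\mathbf Y$ has a deterministic $T$-circuit whose width is at most its number of entries. At a non-root node $v$, list the indicators of all instantiations of $\mathbf Y\cap\mathbf X_v$. At the root, use the entries as coefficients. Case (i) now follows from Theorem 1. Case (ii) follows from Theorem 2, since an SDD normalized for $T$ is a deterministic $T$-circuit with coefficients in $\{0,1\}$.

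For case (iii), number the variables in topological order, and let $F_j$ be the product of the first $j$ conditional probability tables. Then $F_j=\sum_{X_{j+1},\dots,X_n}f$. Summing out does not increase the width of a $T$-circuit, so $\mathrm{rk}_T(F_j)\le w_T(f)$ by Lemma 1. The values of $F_j$ have $O(N)$ bits. We can therefore compute $F_1,\dots,F_n=f$ in turn, multiplying by one table and applying the deterministic $\mathsf{Reduce}$ at each step. This takes time $\mathrm{poly}(N,w_T(f))$. Lemma 4 then gives the canonical PSDD. $\square$
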